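# Transfer from Drifting Sources: Optimal Bandit Regret and Gauss Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian transfer bandit of Prevost, Mathieu and Maillard (2025), the source samples of an arm share one mean, which lies within a known radius of the target mean. We ask what the samples are worth when each has its own mean within that radius. For source means that form an unknown stationary ergodic process, we find the optimal coefficient of $\ln T$ in the regret and give one policy that attains it for every such process. Variation helps: among sources with a given average, the constant source is the worst. We then compute how much source data removes an arm from the logarithmic regret. For independent means, the answer is governed by the Gauss quadrature rules of their law, and the known threshold for useful transfer corresponds to the one-point rule. For a small gap $\Delta$, the amount needed can be $\exp(\Theta(\Delta^{-1/2}\ln(1/\Delta)))$, with an exact constant given by a Bessel zero. A predictable source with the same marginal law needs only a power of $1/\Delta$.

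## 1 Introduction

Historical data rarely come from a single environment. Yield records are gathered over many fields and seasons, and simulators are often randomized between runs. A practitioner may know that all these environments are close to the target without knowing anything about how they differ from one another.

We study this situation in the model of Prevost, Mathieu and Maillard (2025), keeping their radii $L_k$ and their Gaussian noise. The only change is that the $i$-th source sample of arm $k$ has its own unobserved mean $\theta_{k,i}$, with

$$|\theta_{k,i}-\mu_k|\le L_k .$$

The learner could average the samples and ignore the variation. However, every $i$ gives a constraint $\mu_k\le\theta_{k,i}+L_k$, so the lowest source means say more than the average does. The difficulty is that each of them is seen only once, through noise. This leads to two questions.

1. **Find the optimal regret.** Does variation among the source means help or hurt, and can a policy exploit it without knowing its law?
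2. **Find the critical source size.** How many source samples reduce the number of pulls of a suboptimal arm to $o(\ln T)$?

**Our contributions**

- We prove a lower bound for every stationary ergodic sequence of source means (Section 4, Theorem 1). For a given average, the bound is largest when the sequence is constant (Proposition 1).
- We introduce KL-UCB-Drift (Section 5) and show that it attains this bound for all such sequences at once (Section 6, Theorem 2).
- For independent source means with any law, we determine the critical size at the threshold set by the $n$-th Gauss rule, up to a factor $e^{O(\sqrt n)}$ (Section 7, Theorem 3). This yields exact small-gap asymptotics, and an exponential separation between sources with the same marginal law (Corollaries 1 and 2).
- When each source environment is uniform within the radius and supplies $b$ samples, we show that the loss relative to a predictable source is a stretched exponential in $1/(b\Delta^2)$, with exponent $1/3$ (Theorem 4).

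## 2 Related Work

**Classical bandits.** Problem-dependent lower bounds are due to Lai and Robbins (1985) and, for structured models, to Graves and Lai (1997). We use the change of measure in the form given by Garivier, Ménard and Stoltz (2019). Our index and its peeling analysis follow KL-UCB (Garivier and Cappé, 2011).

**Transfer with a known radius.** Cheung and Lyu (2024) show that a bound on the bias is needed to profit from offline data, and they give order-optimal guarantees when one is known. Prevost, Mathieu and Maillard (2025) obtain the exact Gaussian constant. Prevost, Mathieu, Radji and Maillard (2026) treat bounded rewards, adaptive sample sizes and a fixed number of separate sources. In these works the samples of an arm from one source are identically distributed. Rahul and Katewa (2024) let the means move between successive tasks and reuse samples from the preceding task.

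**Heterogeneous sources and Gaussian mixtures.** In a confidence interval problem, Meng and Li (2026) observe that two large sources at opposite ends of a known bias range locate the target. Here each source environment may supply a single sample. The task then resembles estimating the endpoint of a distribution under Gaussian noise, for which logarithmic rates are known (Goldenshluger and Tsybakov, 2004; Brunel, Klusowski and Yang, 2021).

Wu and Verdú (2010) use Gauss quadrature to approximate Gaussian mixtures. We take the moment bound on $\chi^2$ and the use of Hermite estimators from Wu and Yang (2020), and local moment matching from Ma, Wu and Yang (2024). The approximation results in this line constrain the number of atoms of the mixing law. Our problem constrains the position of its support, and needs two-sided bounds for each individual law.

**Tests by betting.** Our penalty is built from e-values, whose duality with Kullback–Leibler projections is developed by Grünwald, de Heide and Koolen (2024). Mixing countably many finite-memory bets to adapt to an ergodic process goes back at least to Algoet (1992).

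## 3 Problem formulation

**Classical setting.** Arm $k\in\{1,\dots,K\}$ gives independent $\mathcal N(\mu_k,\sigma^2)$ rewards. Arm 1 is the unique best arm, $\Delta_k=\mu_1-\mu_k$, and $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds. The regret is $R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)]$.

**Transfer from a drifting source.** Before play, the learner sees

$$Y_{k,i}=\theta_{k,i}+\sigma' Z_{k,i},\qquad i=1,\dots,N'_k,$$

where the $Z_{k,i}$ are independent standard Gaussians. We call $(\theta_{k,i})_{i\ge1}$ the *drift* of arm $k$. It is a stationary ergodic process with values in $[\mu_k-L_k,\mu_k+L_k]$. Drifts, noises and rewards are independent of one another and across arms.

The learner knows $\sigma,\sigma',L_k>0$, but not the laws of the drifts. The sizes $N'_k=N'_k(T)$ are deterministic and satisfy

$$N'_k/\ln T\to c_k\in[0,\infty).$$

A constant drift $\theta_{k,i}=\mu'_k$ gives the Gaussian model of Prevost, Mathieu and Maillard (2025). There the optimal limit of $\mathbb E[N_k(T)]/\ln T$ is

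$$\frac{2\sigma^2}{\Delta_k^2}\Big(1-c_k\frac{(\mu_1-L_k-\mu'_k)_+^2}{2\sigma'^2}\Big)_+ .\tag{1}$$

**Notation.** When one arm is under discussion, we drop the index $k$. We write $G$ for the law of $\theta_1$, $\bar\theta$ for its mean, and $\underline\theta$ for the minimum of its support. The law of $(Y_1,\dots,Y_r)$ is $P_r$, and $W_q=[q-L,q+L]$. For a law $H$ on $\mathbb R^r$, $H*\phi$ is its convolution with $\mathcal N(0,\sigma'^2\mathrm{Id})$.

## 4 Lower Bounds

We first state the general bound and then compare it with (1).

### 4.1 General lower bound for a drifting source

**Definition 1.** A policy is *consistent* if, on every instance of Section 3, each suboptimal arm satisfies $\mathbb E[N_k(T)]=o(T^\alpha)$ for all $\alpha>0$.

The evidence per source sample against a target mean $q$ is measured by

$$I(q)=\sup_{r\ge1}\frac{J_r(q)}r,\qquad\text{where}\quad J_r(q)=\inf_{H\in\mathcal P(W_q^r)}\mathrm{KL}(P_r,H*\phi).$$

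**Theorem 1.** For every consistent policy and every suboptimal arm $k$,

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\ln T}\ \ge\ \kappa_k:=\sup_{q\ge\mu_1}\frac{2\sigma^2\,(1-c_kI_k(q))_+}{(q-\mu_k)^2}.$$

For an i.i.d. drift, this amounts to the general lower bound of Prevost, Mathieu and Maillard (2025), applied to a source family of Gaussian mixtures. They do not attain or evaluate the bound for that family. The proof of Theorem 1 is in Appendix A.

### 4.2 Comparison with a constant source

Call the drift *predictable* if $\theta_r-\mathbb E[\theta_r\mid Y_1,\dots,Y_{r-1}]\to0$ in $L^2$.

**Proposition 1.** Let $q\ge\mu$ and $a=q-L$. Then

$$\frac{(a-\bar\theta)_+^2}{2\sigma'^2}\ \le\ J_1(q)\ \le\ I(q)\ \le\ \frac{\mathbb E(a-\theta_1)_+^2}{2\sigma'^2}.\tag{2}$$

The first inequality is strict if $G$ is not a point mass and $a>\underline\theta$. The second is an equality for i.i.d. drifts. The third is an equality for predictable drifts.

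**Variation helps.** By (2), $\kappa_k$ is at most (1) with $\mu'_k=\bar\theta_k$, and equality holds for a constant drift.

**The threshold moves.** We have $I(q)>0$ exactly when $q>\underline\theta+L$. The condition $\mu_1>\mu'_k+L_k$ for useful transfer therefore becomes $\mu_1>\underline\theta_k+L_k$. If the drift reaches the bottom of its window, this holds for every positive gap.

## 5 KL-UCB Algorithm

### 5.1 KL-UCB-Transfer

KL-UCB-Transfer adds to the Gaussian KL-UCB constraint the penalty $N'(q-L-\bar Y)_+^2/(2\sigma'^2)$, where $\bar Y$ is the source average. This penalty grows at the rate on the left of (2). We keep the additive form and construct a penalty that grows at rate $I(q)$.

### 5.2 KL-UCB-Drift

For a bounded continuous $f:\mathbb R^r\to\mathbb R$ and a standard Gaussian vector $Z$, put

$$\Lambda_f(q)=\max_{x\in W_q^r}\ \ln\mathbb E\,e^{f(x+\sigma'Z)}.$$

This function of $q$ is bounded and continuous. For each $r$, fix a countable, uniformly dense subset of $C_0(\mathbb R^r)$. List all these functions as $f_1,f_2,\dots$, and let $r_j$ be the number of arguments of $f_j$. From the source samples of an arm, compute

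$$S_j(q)=\frac1{r_j}\sum_{i=1}^{N'-r_j+1}\big(f_j(Y_i,\dots,Y_{i+r_j-1})-\Lambda_{f_j}(q)\big),\qquad F(q)=\ln\Big(1+\sum_{j\le N'}2^{-j}e^{S_j(q)}\Big).$$

Empty sums are zero. The policy pulls each arm once. At each later round $t$, it pulls an arm that maximizes

$$U_k(t)=\max\Big\{q:\ N_k(t-1)\frac{(q-\hat\mu_k(t-1))_+^2}{2\sigma^2}+F_k(q)\le\delta_t\Big\}.$$

Here $\hat\mu_k$ is the empirical target mean, $\delta_t=\ln t+3\ln\max(1,\ln t)$, and $\max\emptyset=-\infty$.

## 6 Regret bound

**Theorem 2.** On every instance of Section 3, KL-UCB-Drift satisfies

$$\lim_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\ln T}=\kappa_k\quad(k\ne1),\qquad\text{and hence}\qquad\lim_{T\to\infty}\frac{R_T}{\ln T}=\sum_{k\neq1}\Delta_k\kappa_k .$$

If the source means are arbitrary deterministic sequences in their windows, the policy still satisfies $\limsup\mathbb E[N_k(T)]/\ln T\le2\sigma^2/\Delta_k^2$.

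No mixing rate is required. The proof is in Appendix B.

## 7 Critical source size

Fix a suboptimal arm with mean $\mu$ and gap $\Delta=\mu_1-\mu$, and define

$$c^\star(\mu_1)=\Big(\inf_{q\ge\mu_1}I(q)\Big)^{-1}.$$

This is nonincreasing in $\mu_1$. By Theorems 1 and 2, **a consistent policy can pull the arm $o(\ln T)$ times if and only if $c\ge c^\star(\mu_1)$.** We evaluate $c^\star$ for three kinds of source.

### Case 1: A new environment for every sample

**Theorem 3.** Let the drift be i.i.d., with a law $G$ that has more than $n\ge1$ support points. Let $\pi_n$ be the monic orthogonal polynomial of degree $n$ for $G$, let $x_n$ be its smallest zero, and let $h_n=\int\pi_n^2\,dG$. With $\ell=L/\sigma'$,

$$e^{-4\ell\sqrt{2n}-5\ell^2}\ \le\ c^\star(x_n+L)\cdot\frac{h_n^2}{(2n)!\,\sigma'^{4n}}\ \le\ 4\,e^{10\ell\sqrt{2n}}.$$

The point $x_n$ is the lowest node of the $n$-point Gauss rule of $G$. Since $x_1=\bar\theta$, the threshold $\bar\theta+L$ in (1) is the first term of a decreasing sequence of thresholds $x_n+L$.

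The theorem needs no regularity of $G$. For fixed $n$ and $L/\sigma'\to0$, it determines $c^\star(x_n+L)$ within a factor $4+o(1)$. If the shape of $G$ is fixed, reaching the $n$-th threshold takes of the order of $(\sigma'/L)^{4n}\ln T$ samples.

**Corollary 1.** Suppose that the $(\theta_i-\mu)/L$ are i.i.d. with density proportional to $(1+x)^\alpha(1-x)^\beta$ on $(-1,1)$, where $\alpha,\beta>-1$. Let $j_\alpha$ be the first positive zero of the Bessel function of order $\alpha$. As $\Delta\downarrow0$, with the other parameters fixed,

$$\ln c^\star(\mu+\Delta)\ \sim\ j_\alpha\sqrt{\frac L{2\Delta}}\ \ln\frac1\Delta .$$

For the uniform law, $j_0\approx2.405$. For the arcsine law, $j_{-1/2}=\pi/2$.

### Case 2: A seasonal source

**Corollary 2.** Let $\theta_i=\mu+L\cos(\omega i+\psi)$, with $\omega/\pi$ irrational and $\psi$ uniform on $[0,2\pi]$. As $\Delta\downarrow0$,

$$c^\star(\mu+\Delta)\ \sim\ \frac{15\pi}8\,\sigma'^2\sqrt{2L}\ \Delta^{-5/2}.$$

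This drift has the arcsine marginal law. Independent draws from the same law require exponentially more data, by Corollary 1. Theorem 3 and both corollaries are proved in Appendix C.

### Case 3: Several samples per environment

Now let the drift be constant on consecutive batches of length $b$. The batch values are i.i.d. uniform on $W_\mu$. The phase is uniform, which makes the process stationary and ergodic.

**Theorem 4.** There is an absolute constant $C$ such that, whenever $\sigma'^4/(b^2L^3)\le\Delta\le L$,

$$\frac1C\,e^{u/C}\ \le\ c^\star(\mu+\Delta)\cdot\frac{\Delta^3}{L\sigma'^2}\ \le\ C\,e^{Cu},\qquad\text{where }u=\Big(\frac{\sigma'^2}{b\Delta^2}\Big)^{1/3}.$$

By Proposition 1, a predictable drift with the same marginal law has $c^\star=12L\sigma'^2/\Delta^3$. Batches of length $\sigma'^2/\Delta^2$ therefore achieve the best possible order, and shorter batches lose a stretched exponential factor. The proof is in Appendix D.

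**Takeaway message.** The four sources below all have average $\mu$, so formula (1) does not distinguish them.

| Source means | Critical size $c^\star$ for small $\Delta$ |
|---|---|
| Constant | $\infty$ |
| Independent, arcsine law | $\exp\big((1+o(1))\,\pi\sqrt{L/(8\Delta)}\,\ln(1/\Delta)\big)$ |
| Seasonal, arcsine law | $\Theta(\sigma'^2\sqrt L\,\Delta^{-5/2})$ |
| Uniform law, batches of length at least $\sigma'^2/\Delta^2$ | $\Theta(\sigma'^2L\,\Delta^{-3})$ |

## 8 Conclusion

**Optimal regret.** When every source environment obeys the radius, variation among them is useful information. One index policy extracts its full first-order value for every stationary ergodic drift.

**The cost of using variation.** The amount of data needed depends strongly on how the samples are arranged. It is governed by orthogonal polynomials for independent environments, and by the lower tail of $G$ for predictable ones.

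**Limitations and future directions.** The analysis uses the exact Gaussian law of the source noise. KL-UCB-Drift establishes attainability, and we make no claim about its finite-time or computational performance. We have not identified the constant in the exponent of Theorem 4. We also do not know whether the supremum defining $\kappa_k$ is always attained at $q=\mu_1$.

## Appendix A. Proof of Theorem 1

In Appendices A–C we rescale so that $\sigma'=1$. We start with three properties of the information rate.

**Lemma 1.** The infimum defining $J_r(q)$ is attained, and:

(a) $I(q)=\sup_j g_j(q)$, where $g_j(q)=\big(\int f_j\,dP_{r_j}-\Lambda_{f_j}(q)\big)/r_j$.

(b) $J_{r+s}\ge J_r+J_s$, and hence $I=\lim_r J_r/r$.

(c) $I(q+\varepsilon)\le I(q)+\varepsilon(q+L-\bar\theta)+\varepsilon^2/2$ for all $\varepsilon>0$.

**Proof of Theorem 1.** Fix $q>\mu_1$ and $r\ge1$, and let $H$ attain $J_r(q)$. We change only arm $k$. Its target mean becomes $q$. Its drift is obtained by concatenating i.i.d. blocks of law $H$ and deleting the first $V$ terms, where $V$ is independent and uniform on $\{0,\dots,r-1\}$.

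This process is stationary and lies in $W_q$. A shift-invariant event has the same probability for every value of $V$, and that probability is 0 or 1 because the blocks are i.i.d. The process is therefore ergodic, and the new instance is admissible.

Let $Q_N$ be the law of the first $N$ new source samples, and put $s=\lceil N/r\rceil$. Considering the event $V=0$ gives $Q_{sr}\ge r^{-1}(H*\phi)^{\otimes s}$.

Let $\mathsf H_r$ be the differential entropy of $P_r$. It is finite, subadditive in $r$, and at least $\frac r2\ln(2\pi e)$. Hence $\eta_r:=\mathsf H_r/r-\inf_t\mathsf H_t/t$ tends to zero. By data processing and stationarity,

$$\mathrm{KL}(P_N,Q_N)\le\ln r+sJ_r(q)+s\mathsf H_r-\mathsf H_{sr}\le\ln r+(N+r)\big(I(q)+\eta_r\big).$$

Write $\tilde{\mathbb E}$ for expectation in the new instance, in which arm $k$ is optimal. The chain rule and data processing give

$$
\begin{aligned}
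\mathbb E[N_k(T)]\frac{(q-\mu_k)^2}{2\sigma^2}+\mathrm{KL}(P_{N'},Q_{N'})
&\ge \mathrm{kl}\Big(\frac{\mathbb E N_k(T)}T,\frac{\tilde{\mathbb E}N_k(T)}T\Big)\\
&\ge\Big(1-\frac{\mathbb EN_k(T)}T\Big)\ln\frac T{T-\tilde{\mathbb E}N_k(T)}-\ln2,
\end{aligned}
$$

where $\mathrm{kl}$ is the Bernoulli divergence. By consistency in both instances, the last expression is at least $(1-o(1))\ln T$.

Divide by $\ln T$, let $T\to\infty$, and then let $r\to\infty$. This gives the claimed bound for each $q>\mu_1$. Letting $q\downarrow\mu_1$ and using Lemma 1(c) gives it at $q=\mu_1$. ∎

### A.1 Proof of Lemma 1

The set $\mathcal P(W_q^r)$ is weakly compact and KL is lower semicontinuous, so the infimum is attained.

The Donsker–Varadhan formula states that

$$\mathrm{KL}(P_r,H*\phi)=\sup_f\Big\{\int f\,dP_r-\ln\int\mathbb Ee^{f(x+Z)}\,dH(x)\Big\},$$

with $f$ ranging over $C_b(\mathbb R^r)$. By cutoff and dominated convergence, $C_0(\mathbb R^r)$ gives the same supremum.

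The expression in braces is convex and weakly continuous in $H$. It is concave and uniformly norm-continuous in $f$. Since $H$ ranges over a compact convex set, the minimax theorem of Sion (1958) exchanges the infimum and the supremum. For either function class,

$$J_r(q)=\sup_f\Big\{\int f\,dP_r-\Lambda_f(q)\Big\}.$$

Both terms are 1-Lipschitz in $f$, so a dense subset suffices. This proves (a). Applying the $C_b$ version to functions $f(y_1,\dots,y_r)+f'(y_{r+1},\dots,y_{r+s})$ proves superadditivity, and Fekete's lemma completes (b).

For (c), translate $H$ by $\varepsilon$ in every coordinate. At the point $y$, this multiplies the density of $H*\phi$ by at least

$$\exp\Big(\varepsilon\sum_{i\le r}(y_i-q-L)-r\varepsilon^2/2\Big).$$

Take logarithms, integrate against $P_r$, and divide by $r$. ∎

### A.2 Proof of Proposition 1

Let $H$ attain $J_1(q)$, and put $Q=H*\phi$ and $\lambda=(a-\bar\theta)_+$. Let $Q_\lambda$ be the probability law with $dQ_\lambda\propto e^{-\lambda y}dQ$. Since $H$ is supported in $[a,\infty)$,

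$$\mathrm{KL}(P_1,Q)=\mathrm{KL}(P_1,Q_\lambda)-\lambda\bar\theta-\frac{\lambda^2}2-\ln\int e^{-\lambda x}dH(x)\ \ge\ \frac{\lambda^2}2 .$$

This is the first inequality of (2). Suppose that it is an equality.

- If $\lambda>0$, then $H=\delta_a$ and $P_1=Q_\lambda=\mathcal N(a-\lambda,1)$. So $G$ is a point mass.
- If $\lambda=0$, then $G*\phi=H*\phi$. So $G=H$ and $a\le\underline\theta$.

This proves the strictness claim.

The second inequality holds by definition. For an i.i.d. drift, the choice $H^{\otimes r}$ gives $J_r\le rJ_1$, and hence equality.

For the third inequality, use the law of $(\max(\theta_i,a))_{i\le r}$, which is supported in $W_q^r$ because $q\ge\mu$. Joint convexity of KL gives $J_r\le r\,\mathbb E(a-\theta_1)_+^2/2$.

Finally, take any $H\in\mathcal P(W_q^r)$. Under $H*\phi$, the conditional law of a coordinate given the earlier ones is a unit-variance Gaussian mixture with means in $W_q$. Under $P_r$, it is a unit-variance Gaussian mixture with average $m_i=\mathbb E[\theta_i\mid Y_1,\dots,Y_{i-1}]$. The chain rule and the first inequality, applied conditionally, give

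$$J_r(q)\ge\frac12\sum_{i\le r}\mathbb E(a-m_i)_+^2 .$$

For a predictable drift the summands converge to $\mathbb E(a-\theta_1)_+^2$, so the third inequality is an equality. ∎

## Appendix B. Proof of Theorem 2

Fix a suboptimal arm $k$ and put $d(q)=(q-\mu_k)^2/(2\sigma^2)$. Let $\hat\mu_{k,s}$ be the average of the first $s$ target rewards of arm $k$. We use two lemmas, proved below.

**Lemma 2.** For any source means in their windows, independent of the noises and rewards, $\mathbb P(U_1(t)<\mu_1)=O(1/(t\ln t))$. The implied constant is absolute.

**Lemma 3.** For a stationary ergodic drift and any $\kappa'>\kappa_k$, the event

$$\mathcal E_T=\{\kappa'd(q)\ln T+F_k(q)>\delta_T\ \text{ for all }q\ge\mu_1\}$$

has probability tending to one.

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1)$. Suppose that arm $k$ is pulled at a round $t\in(K,T]$, after $s$ earlier pulls. Suppose also that $U_1(t)\ge\mu_1$ and $\hat\mu_{k,s}\le\mu_k+\varepsilon\Delta_k$.

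Then $q=U_k(t)\ge\mu_1$ and $q-\hat\mu_{k,s}\ge(1-\varepsilon)(q-\mu_k)$. Therefore

$$s(1-\varepsilon)^2d(q)+F_k(q)\le\delta_T .$$

On $\mathcal E_T$, this forces $s\le\kappa'\ln T/(1-\varepsilon)^2$. Since $F_k\ge0$, it always forces $s\le\delta_T/((1-\varepsilon)^2d(\mu_1))$.

Each value of $s$ occurs for at most one pull. Lemma 2 and the Gaussian tail bound now give

$$\mathbb E[N_k(T)]\le1+O(\ln\ln T)+\sum_{s\ge1}e^{-s\varepsilon^2d(\mu_1)}+\frac{\kappa'\ln T}{(1-\varepsilon)^2}+\frac{\mathbb P(\mathcal E_T^c)\,\delta_T}{(1-\varepsilon)^2d(\mu_1)} .$$

Divide by $\ln T$ and apply Lemma 3. Letting $\varepsilon\downarrow0$ and $\kappa'\downarrow\kappa_k$ gives $\limsup\mathbb E[N_k(T)]/\ln T\le\kappa_k$. In particular, the policy is consistent, so Theorem 1 gives the matching lower limit.

For arbitrary source means, use only the second bound on $s$. This gives the limit superior $1/d(\mu_1)=2\sigma^2/\Delta_k^2$ as an upper bound. ∎

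### B.1 Proof of Lemma 2

Consider arm 1 and condition on its source means. As in Hoeffding (1963), split the sum defining $S_j(\mu_1)$ according to the residue of $i$ modulo $r_j$. Within a residue class the blocks are disjoint, and hence independent. By the definition of $\Lambda_{f_j}$, the exponential of each class sum has expectation at most one.

Now $S_j(\mu_1)$ is the average of the $r_j$ class sums. Convexity gives $\mathbb Ee^{S_j(\mu_1)}\le1$, and so

$$\mathbb Ee^{F_1(\mu_1)}\le2 .$$

For $\gamma>1$ and $x>0$, apply the Gaussian maximal inequality on each range $\gamma^i\le s<\gamma^{i+1}$. A union bound gives

$$\mathbb P\Big(\exists s\le t:\ s\frac{(\mu_1-\hat\mu_{1,s})_+^2}{2\sigma^2}>x\Big)\le\Big(1+\frac{\ln t}{\ln\gamma}\Big)e^{-x/\gamma}.$$

The same bound is trivial for $x\le0$.

If $U_1(t)<\mu_1$, this event occurs with $x=\delta_t-F_1(\mu_1)$, which is independent of the sequence of target rewards. Choose $\gamma=1+1/\delta_t$, so that $\delta_t/\gamma\ge\delta_t-1$ and $1/\ln\gamma\le1+\delta_t$. Since $F_1\ge0$,

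$$\mathbb P(U_1(t)<\mu_1)\le2e\big(1+(1+\delta_t)\ln t\big)e^{-\delta_t}=O\Big(\frac1{t\ln t}\Big).\qquad∎$$

### B.2 Proof of Lemma 3

By the definition of $\kappa_k$, we have $\kappa'd(q)+cI(q)>1$ for all $q\ge\mu_1$. If $c=0$, then $\kappa'd(q)\ge\kappa'd(\mu_1)>1$, and the claim follows from $F\ge0$ and $\delta_T\sim\ln T$.

Assume that $c>0$. Choose $\bar q>\mu_1$ with $\kappa'd(\bar q)\ge2$. For large $T$, the required inequality holds at all $q\ge\bar q$.

By Lemma 1(a), the open sets $\{q:\kappa'd(q)+cg_j(q)>1\}$ cover $[\mu_1,\bar q]$. By compactness, there are a finite set $\mathcal J$ and $\eta>0$ such that

$$\kappa'd(q)+c\max_{j\in\mathcal J}g_j(q)\ge1+\eta\qquad\text{on }[\mu_1,\bar q].$$

The product of an ergodic process and an independent i.i.d. process is ergodic, so $(Y_i)$ is ergodic. By the ergodic theorem, $S_j(q)/\ln T\to cg_j(q)$ almost surely for each $j\in\mathcal J$. The convergence is uniform in $q$, because $q$ enters only through the bounded deterministic term $\Lambda_{f_j}(q)$.

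Finally, $F(q)\ge S_j(q)-j\ln2$ as soon as $N'\ge j$. The claim follows. ∎

## Appendix C. Proof of Theorem 3

Here $\sigma'=1$, so $\ell=L$. We write $\mathrm{He}_j$ for the monic Hermite polynomials. They form an orthogonal basis for the standard Gaussian law, with squared norms $j!$. For $z\ge0$, we will use

$$A_m(z):=\sum_{j=0}^m\binom mj\frac{z^j}{j!}\le\sum_{j\ge0}\frac{(mz)^j}{j!^2}\le e^{2\sqrt{mz}}.\tag{3}$$

The Gauss rule $G_n$ of $G$ is the probability law on the zeros of $\pi_n$ whose moments agree with those of $G$ up to degree $2n-1$. Its nodes lie in the convex hull of the support of $G$ (Szegő, 1975, Chapter 3).

**Lemma 4.** If $G$ is supported in an interval of length $2\ell$ and has more than $n$ support points, then $h_n\le\ell^{2n}$ and

$$\mathrm{KL}(G*\phi,G_n*\phi)\le\frac{h_n^2}{(2n)!}\,e^{4\ell\sqrt{2n}+5\ell^2}.$$

**Lemma 5.** Let $p$ be a real polynomial multiplied by $e^{-\lambda x}$, where $\lambda\ge0$. Put $V_p(x)=\sum_{j\ge0}p^{(j)}(x)^2/j!$. For all compactly supported laws $G$ and $H$,

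$$\Big(\int p\,d(G-H)\Big)^2\le2\,\mathrm{KL}(G*\phi,H*\phi)\int V_p\,d(G+H).$$

**Proof of Theorem 3.** By Proposition 1, $I=J_1$. Put $m=2n$.

*Lower bound on $c^\star$.* The law $G_n$ is supported in $[x_n,\mu+L]\subset W_{x_n+L}$. Lemma 4 therefore bounds $J_1(x_n+L)$ from above, which gives the left inequality.

*Upper bound on $c^\star$.* We must show that, for every $q\ge x_n+L$,

$$J_1(q)\ge\frac{h_n^2}{4\,m!}\,e^{-10\ell\sqrt m}.\tag{4}$$

First let $q\le\mu+3L$, and define

$$p(x)=(x-x_n)(x-q-L)\Big(\frac{\pi_n(x)}{x-x_n}\Big)^2 .$$

This polynomial is nonpositive on $[x_n,q+L]\supset W_q$. It is also $\pi_n$ times a monic polynomial of degree $n$, so $\int p\,dG=h_n$. Hence $\int p\,d(G-H)\ge h_n$ for every $H\in\mathcal P(W_q)$.

The interval $[\mu-L,\mu+4L]$ has length $5\ell$. It contains $W_\mu$, $W_q$ and all $m$ roots of the monic polynomial $p$. On this interval, $|p^{(j)}|\le j!\binom mj(5\ell)^{m-j}$, and so

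$$V_p\le\sum_{j=0}^m j!\binom mj^2(5\ell)^{2(m-j)}=m!\,A_m(25\ell^2)\le m!\,e^{10\ell\sqrt m}.$$

Lemma 5 now gives (4).

If $q>\mu+3L$, then $q-L-\bar\theta\ge\ell$, and (2) gives $J_1(q)\ge\ell^2/2$. Using the term $j=m-1$ in (3),

$$\frac{h_n^2}{m!}\le\frac{\ell^{2m}}{m!}\le\ell^2A_m(\ell^2)\le\ell^2e^{2\ell\sqrt m}.$$

So (4) holds in this case too. ∎

### C.1 Proof of Lemma 4

The polynomial $\pi_n$ minimizes the $L^2(G)$ norm among monic polynomials of degree $n$. Comparing it with $(x-x_0)^n$, where $x_0$ is the midpoint of the interval, gives $h_n\le\ell^{2n}$.

Translate so that $G$ has mean zero. Then $G$ and $G_n$ are supported in $[-2\ell,2\ell]$, and $G_n$ has mean zero and variance at most $\ell^2$. Let $g$ and $\tilde g$ be the densities of $G*\phi$ and $G_n*\phi$, and let $\varphi$ be the standard Gaussian density. By Jensen's inequality,

$$\tilde g(y)=\varphi(y)\int e^{xy-x^2/2}\,dG_n(x)\ge e^{-\ell^2/2}\varphi(y).$$

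Put $M_j=\int x^j\,d(G-G_n)$. The Hermite generating function gives $g-\tilde g=\varphi\sum_jM_j\mathrm{He}_j/j!$. Thus, as in Wu and Yang (2020),

$$\mathrm{KL}(G*\phi,G_n*\phi)\le\int\frac{(g-\tilde g)^2}{\tilde g}\le e^{\ell^2/2}\sum_j\frac{M_j^2}{j!}.$$

With $m=2n$, we have $M_j=0$ for $j<m$. For a smooth $f$, interpolate $f$ and $f'$ at the $n$ nodes by a polynomial of degree less than $m$. The remainder at $x$ is $f^{(m)}(\xi_x)\pi_n(x)^2/m!$, with $\xi_x\in[-2\ell,2\ell]$. Taking $f(x)=x^{m+i}$ and integrating gives

$$|M_{m+i}|\le\binom{m+i}i(2\ell)^i\,h_n .$$

Put $z=4\ell^2$. Vandermonde's identity $\binom{m+i}i=\sum_j\binom mj\binom ij$ yields

$$\sum_j\frac{M_j^2}{j!}\le\frac{h_n^2}{m!}\sum_{i\ge0}\binom{m+i}i\frac{z^i}{i!}=\frac{h_n^2}{m!}\,e^zA_m(z).$$

Inequality (3) completes the proof. ∎

### C.2 Proof of Lemma 5

Gaussian convolution acts triangularly, with nonzero diagonal, on the functions $x^ie^{-\lambda x}$. So there is a function $\tilde p$ of the same form as $p$ with $\mathbb E\tilde p(x+Z)=p(x)$.

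Differentiating the Gaussian density gives $p^{(j)}(x)=\mathbb E[\tilde p(x+Z)\mathrm{He}_j(Z)]$. By Parseval's identity, $\mathbb E[\tilde p(x+Z)^2]=V_p(x)$.

Let $g$ and $\tilde g$ be the densities of $G*\phi$ and $H*\phi$. By Cauchy–Schwarz,

$$\Big(\int p\,d(G-H)\Big)^2=\Big(\int\tilde p\,(g-\tilde g)\Big)^2\le\int(\sqrt g-\sqrt{\tilde g})^2\cdot2\int\tilde p^2(g+\tilde g).$$

The first integral on the right is at most $\mathrm{KL}(G*\phi,H*\phi)$. The second equals $\int V_p\,d(G+H)$. ∎

### C.3 Proofs of Corollaries 1 and 2

**Corollary 1.** The $\pi_n$ are rescaled Jacobi polynomials. We use two classical facts (Szegő, 1975, Chapter 4 and Section 8.1):

$$h_n^{1/n}\to\frac{L^2}4,\qquad x_n-(\mu-L)\sim\frac{Lj_\alpha^2}{2n^2}.$$

By the first fact, Theorem 3 and Stirling's formula, $\ln c^\star(x_n+L)\sim2n\ln n$.

Choose $n$ with $x_{n+1}+L\le\mu+\Delta\le x_n+L$. By the second fact, $n\sim j_\alpha\sqrt{L/(2\Delta)}$. Monotonicity of $c^\star$ then gives $\ln c^\star(\mu+\Delta)\sim2n\ln n\sim n\ln(1/\Delta)$. ∎

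**Corollary 2.** An irrational rotation is ergodic, so the drift is admissible. By the product formula for cosines,

$$\mu+\frac2r\sum_{i\le r}(Y_i-\mu)\cos(\omega(r+1-i))$$

differs from $\theta_{r+1}$ by $O(1/r)$ plus a centered Gaussian of variance at most $4/r$. The conditional expectation does at least as well in $L^2$, so the drift is predictable.

The variable $v=\theta_1-\mu+L$ has density $1/(\pi\sqrt{v(2L-v)})$. By Proposition 1, $I$ is nondecreasing on $[\mu,\infty)$, and

$$I(\mu+\Delta)=\frac12\int_0^\Delta\frac{(\Delta-v)^2\,dv}{\pi\sqrt{v(2L-v)}}\sim\frac{8\Delta^{5/2}}{15\pi\sqrt{2L}} .$$

Take reciprocals and restore $\sigma'$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: Reduction to one batch.** Put $\tau=\sigma'/\sqrt b$. Let $J(q)$ denote $J_1(q)$ for the uniform law $G$ with noise level $\tau$. We claim that $I=J/b$.

For the upper bound, use an alternative with the same batch structure, whose batch values have a law attaining $J(q)$. Given the phase, the first $r$ samples meet at most $r/b+2$ batches. A complete batch contributes $J(q)$ to the divergence, because its average is sufficient. An incomplete batch contributes no more. Convexity over the phase gives $J_r\le(r/b+2)J$.

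For the lower bound, let $Q=H*\phi$ with $H\in\mathcal P(W_q^r)$. Let $P_r^v$ be the law of the samples given phase $v$. Since $P_r\ge P_r^v/b$,

$$\mathrm{KL}(P_r,Q)\ge\frac1b\sum_v\mathrm{KL}(P_r^v,Q)-\ln b .$$

For each $v$, keep only the averages of the complete batches, of which there are at least $r/b-2$. Under $P_r^v$, these form an i.i.d. source with noise level $\tau$. Under $Q$, they are a random vector with coordinates in $W_q$, plus independent noise of level $\tau$. Data processing and Lemma 1(b) give $J_r\ge(r/b-2)J-\ln b$. Letting $r\to\infty$ proves the claim.

Now translate and rescale so that $\tau=1$ and $G$ is uniform on $[0,D]$, where $D=2L/\tau$. Put $a=\Delta/\tau$. Then $u=a^{-2/3}$ and $W_{\mu_1}=[a,a+D]$. The hypothesis becomes $D\ge2\max(a,a^{-1/3})$, which implies $D\ge2$.

With $\underline J=\inf_{q\ge\mu_1}J(q)$, the middle term of the theorem equals $2a^3/(D\underline J)$. It therefore suffices to prove, for an absolute constant $C$, that

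$$C^{-1}a^3e^{-Cu}\le D\underline J\le Ca^3e^{-u/C}.\tag{5}$$

**Step 2: Upper bound in (5).** By (2), $D\underline J\le a^3/6$. This is enough when $u\le4$.

For $u>4$, put $n=\lfloor u/4\rfloor$ and $w=an(n+1)$. Then $w\le a^{-1/3}/8\le D$ and $w\le\sqrt n/4$.

The reciprocals of the zeros of the degree-$n$ Legendre polynomial on $[0,w]$ sum to $n(n+1)/w$, as its logarithmic derivative at $0$ shows. Every zero is therefore at least $a$. Replace the part of $G$ on $[0,w]$, which has mass $w/D$, by its $n$-point Gauss rule. The resulting law is supported in $[a,D]\subset W_{\mu_1}$.

Apply convexity of KL and Lemma 4 with $\ell=w/2\le\sqrt n/8$. Using $(2n)!\ge(2n/e)^{2n}$,

$$D\underline J\le w\,\frac{\ell^{4n}}{(2n)!}\,e^{4\ell\sqrt{2n}+5\ell^2}\le\sqrt n\,\Big(\frac e{128}\Big)^{2n}e^{n}\le e^{-5n}.$$

Since $n\ge u/8$ and $a^3=u^{-9/2}$, the upper bound in (5) follows.

**Step 3: Lower bound in (5) for $a\le1$.** Let $H$ be any compactly supported law on $[a,\infty)$. Put $n=\lceil u\rceil$ and $\lambda=4\sqrt n$.

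The Laguerre polynomial $A_n(-z)$ is orthogonal to lower degrees for the weight $e^{-z}$ on $[0,\infty)$. Write it as $\prod_i(1-z/z_i)$, with $0<z_1<\dots<z_n$. Its first coefficients give $\sum_i z_i^{-1}=n$ and $\sum_i z_i^{-2}=n(n+1)/2$. Hence $z_1\le2/(n+1)$, and $z_1/\lambda\le1/(2n^{3/2})\le a/2$.

Define

$$\rho(x)=\prod_{i\ge2}\Big(1-\frac{\lambda x}{z_i}\Big),\qquad\varepsilon=\frac a{36n},\qquad p(x)=\big[(a-x)\rho(x)^2-\varepsilon\big]e^{-\lambda x}.$$

On $[0,1/(n\lambda)]$, we have $\rho(x)\ge1-n\lambda x$ and $e^{-\lambda x}\ge1/e$. Thus $\int_0^\infty\rho^2e^{-\lambda x}dx\ge1/(9n\lambda)$. Orthogonality gives $\int_0^\infty(z_1/\lambda-x)\rho^2e^{-\lambda x}dx=0$. Since $(a-x)\rho^2\le0$ beyond $D$,

$$\int_0^D(a-x)\rho^2e^{-\lambda x}dx\ \ge\ \Big(a-\frac{z_1}\lambda\Big)\int_0^\infty\rho^2e^{-\lambda x}dx\ \ge\ \frac{2\varepsilon}\lambda .$$

Put $m_G=\int e^{-\lambda x}dG$ and $m_H=\int e^{-\lambda x}dH$. We have $1/(2\lambda D)\le m_G\le1/(\lambda D)$. It follows that $\int p\,dG\ge\varepsilon m_G$, while $\int p\,dH\le-\varepsilon m_H$. Therefore

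$$\int p\,d(G-H)\ge\varepsilon(m_G+m_H).\tag{6}$$

Next we bound $V_p$. Expanding $p$ in its Taylor series and integrating in polar coordinates gives

$$V_p(x)=\frac1\pi\int_{\mathbb C}|p(x+z)|^2e^{-|z|^2}\,d^2z .$$

For $x\ge0$ and $v=x+|z|$, inequality (3) gives

$$|\rho(x+z)|^2\le A_n(\lambda v)^2\le e^{4\sqrt{n\lambda v}}\le e^{16n+\lambda v/4}.$$

Also $a+v+\varepsilon\le2e^v\le2e^{\lambda v/4}$. Hence

$$|p(x+z)|^2\le4\,e^{32n-\lambda x+3\lambda|z|}.$$

Since $3\lambda|z|\le72n+|z|^2/2$, integration gives $V_p(x)\le8e^{104n}e^{-\lambda x}$ for $x\ge0$. Lemma 5 and (6) now yield

$$\mathrm{KL}(G*\phi,H*\phi)\ge\frac{\varepsilon^2(m_G+m_H)}{16\,e^{104n}}\ge\frac{\varepsilon^2e^{-104n}}{32\lambda D}.$$

As $n^{-3/2}\le a\le1$ and $n\le2u$, this proves the lower bound in (5).

**Step 4: Lower bound in (5) for $a>1$.** If $a\le8$, every admissible $H$ is supported in $[1,\infty)$. Step 3, applied with $a=1$, bounds $D\underline J$ below by a positive absolute constant, which is enough.

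If $a>8$, take

$$f(y)=\frac{a^2}8\mathbf 1\{y\le a/2\}-(\ln2)\,\mathbf 1\{y\le a\}.$$

For $x\ge a$, shifting the Gaussian density gives $\mathbb P(x+Z\le a/2)\le e^{-a^2/8}\,\mathbb P(x+Z\le a)$. It follows that $\mathbb Ee^{f(x+Z)}\le1$.

Under $G*\phi$, we have $\mathbb P(Y\le a/2)\ge a/(4D)$ and $\mathbb P(Y\le a)\le\mathbb E(a-Z)_+/D\le(a+1)/D$. The Donsker–Varadhan inequality gives

$$D\underline J\ge\frac{a^3}{32}-(a+1)\ln2\ge\frac{a^3}{64}.$$

This completes the proof of (5), and of the theorem. ∎
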